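# Unanimity by Preemption: When Rival Elites Can Undo Polarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Kunievsky's (2025) model, two opposed elites alternate in power and pay to move public opinion under majority rule. We ask whether their rivalry can ever rebuild a majority in an evenly split society. If the horizon is finite, or the discount factor is at most one half, it cannot: the split is permanent in every subgame-perfect equilibrium. The threshold is sharp. With an infinite horizon and any larger discount factor, there are a cost function and a distribution of shocks for which a Markov-perfect equilibrium takes every society to unanimity. Under explicit conditions on patience, shocks and costs, which allow quadratic costs, we solve for a consensus-building equilibrium in closed form. Within that range, cheaper persuasion first enlarges the majority until it is unanimous, and then makes the unanimous view reverse more and more often. Wherever this equilibrium yields unanimity, every equilibrium of a long finite game ends in an even split with probability close to one.

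## 1 Introduction

Political competition is often seen as a safeguard against the manipulation of public opinion. Kunievsky (2025) gives this view a precise form. A single elite that needs a majority, and does not know which policy it will want tomorrow, has reason to push society toward an even split, where opinion is cheapest to steer. An elite that must hand power to a rival has a second motive: it can build a "semi-lock," a majority too large for the rival to overturn. Kunievsky derives this motive in a two-period game and studies long horizons numerically. In those computations, expensive persuasion preserves cohesion and cheap persuasion leads to polarization.

Protecting an inherited majority, however, is different from creating one. If AI-driven persuasion does divide a society, what matters is whether the division lasts. *Can competition between elites undo maximal polarization once it has arrived?*

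A short argument suggests that it cannot. Whatever lead the ruler builds from a tie, its rival can erase one period later at the same price. Since the elites' policy interests are exactly opposed, the lead cannot be worth what it cost. We turn this argument into a proof when the horizon is finite or the discount factor satisfies $\beta\le\frac12$ (Proposition 1).

The argument assumes that restoring the tie is safe. With an infinite horizon it need not be. If each elite expects the other to seize an evenly split public, restoring the tie buys only one period of control, and each may prefer to seize the public first. Our main result is a closed-form Markov-perfect equilibrium of this kind (Proposition 2). Let persuasion cost $kx^2$, let $H$ be the policy stake, and let $\pi$ be the probability of the likelier state. The equilibrium exists whenever $k\ge4H$ and $\beta\ge 3/(2+2\pi)$. A second construction, with nearly linear costs and $\pi$ near one, works for every $\beta>\frac12$ (Proposition 3).

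In the closed-form equilibrium, better technology *reduces* polarization. As $k$ falls, a ruler needs a larger majority to deter its rival, and eventually it needs everyone. If $k$ falls further, toward $4H$, society stays unanimous, but at random dates the entire public is converted to the opposite view. Long finite games give no hint of this: for the same parameters, all their equilibria approach an even split (Claim 1).

Three lines of work are closest to ours. The first is Kunievsky (2025), from whom we take the model and the idea of a semi-lock. The two-period case of Proposition 1 follows from Claim 4 of that paper. The second studies races and preemption (Harris and Vickers, 1985; Fudenberg and Tirole, 1985) and alternating-move games. Our construction borrows from Maskin and Tirole (1988) the idea of committing just enough to deter a rival who would otherwise do the same. That finite games can miss infinite-horizon equilibria is well known (Fudenberg and Levine, 1983). Here the missed equilibria are Markov, reverse the long-run prediction, and appear at an exact level of patience. The third studies costly political change. Gersbach, Jackson, Muller and Tejada (2023) obtain random alternation between two policies, triggered by shocks to a party's viability. In our setting turnover is deterministic, and it is the public's opinion that alternates.

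Section 2 describes the game. Section 3 gives conditions under which polarization is irreversible, and Section 4 constructs equilibria that reverse it. Section 5 concludes, and the Appendix contains all proofs.

## 2 Two Competing Elites

Periods are $t=1,\dots,T$, with $T\le\infty$. Elite $A$ rules in odd periods and elite $B$ in even periods. We call the elite out of power the *opposition*. States $s_t\in\{0,1\}$ are independent, with $\Pr(s_t=1)=\pi\in(0,1)$. Relabeling if necessary, we take $\pi\ge\frac12$ and write $q=1-\pi$. Elite $A$ prefers policy $s_t$ and elite $B$ prefers policy $1-s_t$.

Let $p\in[0,1]$ be the share of the public that supports policy 1, with initial value $p_0$. After observing the state, the ruler moves $p$ to any $p'$ at cost $c(p'-p)$. The majority's policy is then implemented, and the ruler decides if $p'=\frac12$. The elite whose preferred policy is implemented receives $H>0$. Both elites discount at $\beta\in(0,1)$.

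**Assumption 1.** The function $c:\mathbb R\to\mathbb R_+$ is even, strictly convex and strictly increasing in $|x|$, with $c(0)=0$.

Polarization is $\frac12-|p-\frac12|$. An *equilibrium* is a subgame-perfect equilibrium, possibly mixed. A Markov-perfect equilibrium (MPE) is one in which each ruler conditions only on $p$ and the current state. We say that polarization is *irreversible* in an equilibrium if, after every history with $p=\frac12$, the ruler keeps $p=\frac12$ with probability one.

Call policy 1 the *home policy* of $A$, and policy 0 that of $B$. Each elite wants its home policy in state 1 and the other policy in state 0. The ruler's *margin* $x$ is the support for its home policy minus $\frac12$. If the ruler moves its margin from $x$ to $y$, the next ruler inherits the margin $-y$.

We subtract $H$ from the ruler's payoff in every period, which does not affect incentives. The ruler then receives $-L_s(y)-c(y-x)$ and the opposition receives $L_s(y)$, where
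$$L_1(y)=H\,\mathbb 1\{y<0\},\qquad L_0(y)=H\,\mathbb 1\{y>0\}.$$
(A ruler who breaks a tie against itself also transfers $H$.) The two payoffs always sum to minus the spending on persuasion.

Suppose opinion were frozen in favor of one elite's home policy. Before the state is drawn, that elite's values in opposition and in power would be, respectively,
$$G=\frac{(\pi-\beta q)H}{1-\beta^2},\qquad G'=\frac{(\beta\pi-q)H}{1-\beta^2}.$$
These satisfy $G=\pi H+\beta G'$ and $\beta G=G'+qH$. A ruler in state 1 who could exchange a frozen hostile majority for a frozen friendly one would gain
$$C^*:=H+\beta(G+G')=\frac{1-2\beta q}{1-\beta}\,H.$$
We call $C^*$ the *value of capture*.

## 3 Irreversible Polarization

**Proposition 1 (Irreversibility).** *Polarization is irreversible:*

1. *in every equilibrium, if $T<\infty$;*
2. *in every equilibrium, if $T=\infty$ and $\beta\le\frac12$;*
3. *for any $\beta$, if $T=\infty$ and $\pi=\frac12$, in every MPE in which both elites use the same rule as a function of $p$ and their currently preferred policy.*

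Appendix A.1 gives the proof. Let $\ell_t$ be the most that the opposition can expect to lose when period $t$ begins with a tie. The key inequality is
$$(1-\beta)\,\ell_t\le\beta^2(\ell_{t+1}+\ell_{t+2}).$$
A tie can be dangerous today only if ties are dangerous later. A last period rules this out. So does $\beta<\frac12$, since the danger would have to grow without bound.

When the value of capture is high, finite games also lead to the tie from every starting point.

**Claim 1 (Long finite games polarize).** *Suppose $T<\infty$ and $c(\frac12)\le C^*/2$. Fix an integer $N$ with $\beta^N\le(1-\beta)/8$. In every equilibrium, from every $p_0$, and for every integer $j\ge0$ with $j(N+1)\le T$,*
$$\Pr\big(p\ne\tfrac12\text{ after }j(N+1)\text{ periods}\big)\le\Big(1-\frac{1-\beta}{16}\Big)^{j}.$$

Appendix A.2 proves the claim and checks that finite games have equilibria.

*Remark.* Both finite-horizon proofs apply unchanged when opinion is restricted to a grid containing $\frac12$. Backward induction from zero terminal values on such a grid therefore cannot display the behavior of the next section. This is so for the horizon $T=600$ used by Kunievsky (2025), and for any other.

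## 4 Preemptive Consensus

### 4.1 A Closed-Form Equilibrium

From now on $T=\infty$. Define
$$C=\min\{c(1),C^*\},\qquad c(2\delta)=C,\qquad h=\frac{(1-\beta^2)(C^*-C)}{\beta\,[H+\beta(C-2qH)]},\tag{1}$$
with $\delta\in(0,\frac12]$. Note that $h>0$ only if $\delta=\frac12$.

**Proposition 2 (Preemptive equilibrium).** *Suppose $C\ge4H$ and $c(\delta)\ge H$. Let $z\in[0,\delta)$ solve $c(\delta+z)=C-2H$. Then $0\le h<\pi$, and it is an MPE for each ruler to act as follows at margin $x$.*

- *In state 1, move to $\delta$ if $-\delta<x<\delta$. If $x=-\delta$, do so with probability $h/\pi$.*
- *In state 0, move to $\delta$ if $-z\le x<\delta$.*
- *In all other cases, leave opinion unchanged.*

*In this equilibrium a tie is abandoned at once. From any $p_0$, the following holds from the end of period 2 onward.*

1. **Permanent supermajority.** *If $c(1)\ge C^*$, opinion is constant and $|p-\frac12|=\max\{\delta,|p_0-\frac12|\}$.*
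2. **Alternating unanimity.** *If $c(1)<C^*$, then $p\in\{0,1\}$ in every period. Almost surely, the unanimous view reverses with long-run frequency $h/(2-h)$ per period.*

Appendix A.3 verifies the equilibrium. In the two-period game, a semi-lock must keep the rival from reaching the tie, so its margin is $\Delta=c^{-1}(H)$. Here it must also keep the rival from building a lock of its own. The two locks are therefore just far enough apart that traveling between them costs the value of capture. Near the tie, preemption is so urgent that a ruler builds its lock even in state 0, when the new majority defeats the policy it wants that day.

When $c(1)<C^*$, even unanimity does not deter. In fact no MPE can then have absorbing opinions on both sides of $\frac12$, because a ruler outvoted in state 1 would jump from one to the other. In Proposition 2, the risk of being dispossessed in turn lowers the gain from converting the public until it equals the cost.

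### 4.2 Cheaper Persuasion

**Claim 2 (Comparative statics).** *Let $c(x)=kx^2$. The hypotheses of Proposition 2 hold exactly when*
$$k\ge4H\qquad\text{and}\qquad\beta\ge\frac{3}{2+2\pi}.$$
*In this range, the equilibrium started from $p_0=\frac12$ has the following properties.*

1. *For $k\ge C^*$, the permanent majority is $\frac12+\frac12\sqrt{C^*/k}$, which rises as $k$ falls.*
2. *For $4H\le k<C^*$, society is unanimous, and the frequency of reversals rises strictly as $k$ falls.*
3. *Fix $k\ge4H$ and $\pi>\frac12$. As $\beta\to1$, the frequency of reversals tends to $(2\pi-1)H/k$, and long-run spending per period tends to $(2\pi-1)H$.*

The calculation is in Appendix A.4. The condition $k\ge4H$ says only that the two-period semi-locks $\frac12\pm\Delta$ are feasible. Part 3 shows that patient elites save nothing from better technology: halving the price of a reversal doubles the number of reversals. Together they spend the entire flow value, $\pi H-qH$, of having the consensus on one's own side.

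The table illustrates the claim for $H=1$ and $\beta=\pi=0.9$, so that $C^*=8.2$.

| $k$ | 40 | 20 | 10 | 8.2 | 6 | 4 |
|---|---|---|---|---|---|---|
| Size of the majority | 72.6% | 82.0% | 95.3% | 100% | 100% | 100% |
| Mean periods between reversals | ∞ | ∞ | ∞ | ∞ | 25.8 | 9.0 |

By Claim 1, for every $k\le16.4$ all equilibria of a long finite game end at an even split with probability close to one. More generally, $c(1)\le C^*$ implies $c(\frac12)\le C^*/2$ by convexity. So whenever Proposition 2 takes a divided society to the minimum of polarization, long finite games take it to the maximum.

### 4.3 How Much Patience Is Needed?

The hypotheses of Proposition 2 force $\beta>\frac34$. A different strategy closes the gap with Proposition 1.

**Proposition 3 (The threshold is one half).** *For every $\beta\in(\frac12,1)$ there is a cost function satisfying Assumption 1 with the following property. For all $\pi<1$ close enough to one, there is an MPE in which, from every $p_0$, society almost surely reaches $\{0,1\}$ and never leaves that set.*

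*Hence a discount factor $\beta$ admits some $(c,\pi)$ and some equilibrium in which polarization is reversible if and only if $\beta>\frac12$.*

Appendix A.5 contains the construction. To see where one half comes from, take $\pi$ near one and $c$ nearly linear. Restoring the tie is worth about $H$, so a lock must lie at least that far from the tie in cost. Traveling between two locks then costs at least about $2H$. Capture is worth about $H/(1-\beta)$, which exceeds $2H$ exactly when $\beta>\frac12$.

## 5 Conclusions

Rival elites can undo maximal polarization only if their contest has no last date and their discount factor exceeds one half. In the equilibria we construct, each builds a consensus because it expects the other to do so. As persuasion becomes cheaper within the range of Claim 2, this consensus first grows broader and then becomes less durable. A society can therefore show no measured polarization at any date while its entire population is repeatedly converted from one view to the other. Assessments of AI-driven persuasion should track the volatility of opinion as well as its dispersion.

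We have not shown that these equilibria are unique, and for a given cost function we have not found the exact set of $(\beta,\pi)$ that permits reversal. Our arguments also use two features of the original model, strict alternation and a common technology. Longer terms in office and unequal access to persuasion remain to be studied.

## Appendix A: Proofs

We use two consequences of convexity. First, $c(a+b)\ge c(a)+c(b)$ for $a,b\ge0$. Second, if $y<y'$, then $c(y'-x)-c(y-x)$ is nonincreasing in $x$.

### A.1 Proof of Proposition 1

Fix an equilibrium. Let $\ell_t\ge0$ be the smallest number such that the opposition's value is at least $-\ell_t$ at every history that begins period $t$ with a tie, before $s_t$ is drawn. Set $\ell_t=0$ for $t>T$. Since payoffs are bounded, $\ell:=\sup_t\ell_t$ is finite.

A ruler can always move to the tie and implement its preferred policy. So in period $t$, at margin $x$ and in either state,
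$$\text{the ruler's value is at least }-c(x)-\beta\ell_{t+1}.\tag{2}$$

**Step 1 (The key inequality).** Take a history that begins period $t$ with a tie. Let $m$ and $n$ be the values of the ruler and the opposition, and let $y$ be the ruler's random choice. Let $S=\mathrm E\,c(y)$, and let $S'$ be expected total spending from $t+1$ on, discounted to $t+1$.

Let $W$ be the next ruler's value once it has seen $s_{t+1}$, with $W=0$ if $t=T$. Put $Z=W+c(y)+\beta\ell_{t+2}$. By (2), $Z\ge0$. Then
$$m\ge-\beta\ell_{t+1},\qquad n\ge\beta(\mathrm EZ-S-\beta\ell_{t+2}),\qquad m+n=-S-\beta S'.\tag{3}$$
The first relation is (2). The second holds because the opposition's current payoff is nonnegative. The third holds because payoffs sum to minus spending.

The first and third relations give $S\le\beta\ell_{t+1}-n-\beta S'$. Substituting into the second yields
$$(1-\beta)(-n)+\beta^2S'+\beta\,\mathrm EZ\le\beta^2(\ell_{t+1}+\ell_{t+2}).\tag{4}$$
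It suffices to show that $\ell=0$. Then $m,n\ge0$, and (3) forces $m=n=S=0$.

**Step 2 (Finite horizon, or $\beta<\frac12$).** By (4), $(1-\beta)\ell_t\le\beta^2(\ell_{t+1}+\ell_{t+2})$. If $T<\infty$, backward induction gives $\ell=0$. If $T=\infty$, then $(1-\beta)\ell\le2\beta^2\ell$. Since $2\beta^2<1-\beta$ for $\beta<\frac12$, again $\ell=0$.

**Step 3 ($T=\infty$ and $\beta=\frac12$).** Suppose $\ell>0$, and take a sequence of tied histories with $-n\to\ell$. Inequality (4) gives $-n+S'/2+\mathrm EZ\le\ell$, so $S'\to0$ and $\mathrm EZ\to0$. By (3), $S\ge-2n-\ell/2\to3\ell/2$. As $c(y)$ is bounded, $\Pr(c(y)\ge\ell)$ is eventually bounded away from zero.

We can therefore select, along the sequence, realizations of period-$t$ play with $c(y)\ge\ell$, conditional on which expected future spending and the expectation of $Z$ tend to zero. Both quantities are nonnegative and both states have positive probability. So both still tend to zero after conditioning on either value of $s_{t+1}$. In particular, the difference between the two values of $W$ tends to zero.

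Now let $r=c^{-1}(\ell)$, so that $0<r\le|y|$, and fix $N$. Reaching or crossing the tie within $N$ periods requires some move of size at least $r/N$, whose discounted cost is at least $\beta^Nc(r/N)$. The probability of this event thus tends to zero. Since $N$ is arbitrary, $W$ differs by $o(1)$ from its value with opinion frozen forever. But the frozen values in the two states differ by exactly $H$, a contradiction.

**Step 4 (Part 3).** Under the hypotheses, both elites have the same value $m(p)$ in power and the same value $u(p)$ in opposition, before the state is drawn. Write $u_0=u(\frac12)$. A ruler at the tie could stay there, so its choice $p'$ almost surely satisfies
$$\beta u(p')\ge\beta u_0+c(p'-\tfrac12).$$
If $p'\ne\frac12$, the next ruler agrees with the majority with probability $\frac12$, and can then obtain $\beta u(p')$ by staying. Otherwise it can obtain $\beta u_0-c(p'-\frac12)$ by restoring the tie. Hence $m(p')\ge\beta u_0$, and this also holds if $p'=\frac12$.

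It follows that $u_0\ge\beta\,\mathrm E\,m(p')\ge\beta^2u_0$. So $u_0\ge0$ and $\ell=0$. ∎

### A.2 Proof of Claim 1

**Step 1 (Opinion never crosses the tie).** Since $\ell=0$, a ruler at margin $x$ has value at least $-c(x)$. Values sum to at most zero, so a ruler who chooses $y$ has continuation value at most $c(y)$. A choice with $xy<0$ therefore yields at most
$$-c(|x|+|y|)+\beta c(y)<-c(x),$$
and has probability zero.

**Step 2 (An outvoted ruler expects a tie).** Consider a ruler with $x<0$ in state 1, with at least $N$ periods left, counting the current one. Let $\varepsilon$ be the probability that the tie is reached in these $N$ periods. If the rival's home policy were implemented forever, the ruler's expected policy payoff would be
$$-H-\beta G'=-\frac{C^*}{2}-\frac{H}{2(1+\beta)}\le-c(\tfrac12)-\frac H4.$$
By Step 1, actual policy payoffs agree with this stream for $N$ periods unless the tie is reached. In any period, including those after $T$, they differ from it by at most $H$. Spending is nonnegative, so
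$$-c(\tfrac12)\le\text{the ruler's value}\le-c(\tfrac12)-\frac H4+\frac{(\varepsilon+\beta^N)H}{1-\beta}.$$
Hence $\varepsilon\ge(1-\beta)/8$.

**Step 3 (Iteration).** Take a block of $N+1$ periods that starts away from the tie. By Step 1, either the tie is reached in its first period or one of its first two rulers has a negative margin. That ruler draws state 1 with probability $\pi\ge\frac12$. So the block reaches the tie with conditional probability at least $(1-\beta)/16$. The tie is absorbing by Proposition 1, and the bound follows. ∎

*Existence.* Finite games have pure equilibria, by backward induction on payoff sets in the spirit of Harris (1985). Suppose next period's pure equilibrium payoffs form a nonempty-valued correspondence of $p'$ with compact graph, as they do after period $T$. The ruler's actions, each an opinion together with a policy it permits, form a compact set.

An action and a continuation payoff form an equilibrium outcome at $(p,s)$ exactly when they give the ruler at least $\mu(p,s)$, the supremum of its payoffs when every action is followed by its worst continuation. The function $\mu$ is continuous in $p$, because $c$ is uniformly continuous on $[-1,1]$. So equilibrium outcomes have compact graph. They exist, because the pair that is best for the ruler qualifies. Averaging over the two states completes the induction.

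### A.3 Proof of Proposition 2

**Step 1 (The Bellman system).** Suppose both rulers use a rule $\sigma_s(x)$. Let $m(x)$ be the ruler's value before the state is drawn, and let $u(y)$ be its value next period after choosing $y$. The equilibrium conditions are
$$m(x)=\mathrm E_s\max_y\{\beta u(y)-L_s(y)-c(y-x)\},\qquad u(y)=\mathrm E[L_s(Y)+\beta m(-Y)],$$
where $Y=\sigma_s(-y)$ is the rival's reply and $\sigma$ attains the maximum.

Put $f=\beta(u+G')$, $M=m+G$, and
$$J_s(y;x)=f(y)-L_s(y)-c(y-x).$$
Since $G=\pi H+\beta G'$ and $\beta G=G'+qH$, the conditions become
$$M(x)=\pi H+\mathrm E_s\max_yJ_s(y;x),\tag{5}$$
$$f(y)=\beta\big(\mathrm E\,L_s(Y)-qH\big)+\beta^2\,\mathrm E\,M(-Y).\tag{6}$$
Suppose bounded functions $f,M$ satisfy (5) and (6), with $\sigma$ attaining the maxima. By discounting, they give the true values of $\sigma$. By the one-shot deviation principle, $\sigma$ is then an MPE.

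**Step 2 (Two calculations).** Let $\bar M=C-2qH$ and
$$\varphi(v)=\beta(\pi-q-v)H+\beta^2(1-v)\bar M.$$
Using (1) and the identity $(1-\beta^2)C^*=H+\beta(\pi-q)H-2\beta^2qH$, we get
$$\varphi(h)=C-H.\tag{7}$$
Next, $\varphi(\pi)=-\beta qH+\beta^2q\bar M$. Since $C\ge4H$, $\beta\ge\beta^2$ and $q\le\frac12$,
$$\begin{aligned}C-3H-\varphi(\pi)&\ge H\,[1-4\beta^2q+\beta q+2\beta^2q^2]\\&\ge H\,[1-\beta^2q(3-2q)]\ge H(1-q)(1-2q)\ge0.\end{aligned}\tag{8}$$
As $\varphi$ is decreasing, (7) and (8) give $h<\pi$. Also $c(\delta)\le C/2\le C-2H<c(2\delta)$, so $z$ is well defined.

Our candidate is
$$f(y)=\begin{cases}0,&y\le z,\\ \varphi(\pi)-\beta^2q\,c(\delta-y),&z<y<\delta,\\ C-H,&y\ge\delta.\end{cases}$$

**Step 3 (The strategy is optimal).** First let $|x|\le\delta$. Every $y>\delta$ is worse than $\delta$. So is every $y\in(z,\delta)$: it implements the same policy, and by (8),
$$c(\delta-x)-c(y-x)\le c(2\delta)-c(\delta+y)<2H\le f(\delta)-f(y).$$
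It remains to compare $\delta$ with the choices $y\le z$.

In state 1, $J_1(\delta;x)=C-H-c(\delta-x)\ge-H$, with equality at $x=-\delta$. Every $y<0$ yields at most $-H$, and staying at $-\delta$ yields exactly $-H$. For $y\in[0,z]$,
$$c(\delta-x)-c(y-x)\le c(2\delta)-c(\delta)\le C-H,$$
because $c(\delta)\ge H$. So $\delta$ is optimal, and at $x=-\delta$ staying is optimal too.

In state 0, $J_0(\delta;x)=C-2H-c(\delta-x)$, which is nonnegative exactly when $x\ge-z$. Every $y\le z$ yields at most zero, and staying yields zero when $x<-z$. So the prescribed choice is optimal.

Now let $x<-\delta$. Staying yields the same value of $J_s$ as staying at $-\delta$, where it is optimal. Each $y\ge-\delta$ costs more from $x$ than from $-\delta$. Each $y<-\delta$ has the same $f$ and $L_s$ as $x$. So staying is optimal. The same argument applies to $x>\delta$.

**Step 4 (The values are consistent).** Define $M$ by (5). Step 3 gives
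$$M(x)=\begin{cases}0,&x\le-\delta,\\ \bar M-c(\delta-x),&-z\le x\le\delta,\\ \bar M,&x\ge\delta.\end{cases}$$
Its values on $(-\delta,-z)$ will not be needed. We check (6) in three cases.

- If $y\le z$, the rival's reply satisfies $Y\ge\delta$ in both states. Then $\mathrm E\,L_s(Y)=qH$ and $M(-Y)=0$, so the right side is zero.
- If $z<y<\delta$, the rival moves to $\delta$ in state 1 and stays at $-y$ in state 0. It is never outvoted, so the right side is $-\beta qH+\beta^2qM(y)=f(y)$.
- If $y\ge\delta$, the rival moves to $\delta$ with probability $h$ and otherwise stays. (If $y>\delta$ is feasible, then $h=0$.) It is outvoted with probability $\pi-h$. The right side is $\varphi(h)=C-H$, by (7).

Thus $\sigma$ is an MPE.

**Step 5 (Dynamics).** A ruler with $|x|<\delta$ moves to $\delta$ unless $s=0$ and $x<-z$. In that case the next ruler has margin in $(z,\delta)$ and moves to $\delta$ in either state. If $h=0$, no ruler moves once $|x|\ge\delta$.

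If $h>0$, then $\delta=\frac12$. The elite facing a hostile public converts it with probability $h$ at each of its turns. The gaps between reversals are therefore independent, and equal $2i-1$ with probability $h(1-h)^{i-1}$ for $i\ge1$. Their mean is $(2-h)/h$, and the strong law of large numbers gives the frequency. ∎

### A.4 Proof of Claim 2

With quadratic costs, $C=\min\{k,C^*\}$ and $c(\delta)=C/4$. Both hypotheses of Proposition 2 thus reduce to $C\ge4H$. The inequality $C^*\ge4H$ rearranges to $\beta\ge3/(2+2\pi)$.

Part 1 follows from $4k\delta^2=C^*$. In part 2 we have $C=k$. As $k$ falls, the numerator of $h$ in (1) rises and its denominator falls, and both are positive.

For part 3, note that $C^*\to\infty$ and $(1-\beta^2)C^*\to2(\pi-q)H$ as $\beta\to1$. Hence
$$h\to\frac{2(\pi-q)H}{k+(\pi-q)H},\qquad\frac h{2-h}\to\frac{(\pi-q)H}{k}.$$
Each reversal costs $k$, and after the first period there is no other spending. ∎

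### A.5 Proof of Proposition 3

**Step 1 (Parameters).** Fix $\beta>\frac12$, and choose
$$0<\eta<H\min\Big\{\frac14,\ 1-\beta,\ \frac{2\beta-1}{1-\beta}\Big\},\qquad c(x)=2H|x|+\eta x^2.$$
Then $c(\frac12)=H+\eta/4$ and $c(1)=2H+\eta<H/(1-\beta)$. As $q\to0$, $C^*\to H/(1-\beta)$. Take any $q>0$ small enough that $c(1)<C^*$ and $3qH\le\eta/4$.

In (1) we then have $C=2H+\eta$, $\delta=\frac12$ and $h>0$. Define $\bar M$ and $\varphi$ as in A.3. Identity (7) still holds. Since $\varphi(\pi)\le3qH<C-H$, we have $h<\pi$. Set
$$e=\frac{\beta q\,[H-\beta\pi(H+3\eta/4)]}{1-\beta^2q^2},\qquad a=\frac14-\frac{\eta+e}{4H+\eta}.$$
Because $\eta<(1-\beta)H$, we have $e>0$. Also $e\le2qH<\eta$. It follows that $\frac18<a<\frac14$ and $c(a)>H/4>e$.

**Step 2 (Strategy and values).** In state 1, the ruler chooses $\frac12$ if $x>-\frac12$. At $x=-\frac12$ it chooses $\frac12$ with probability $h/\pi$ and otherwise stays. In state 0, it chooses
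$$\sigma_0(x)=\begin{cases}\frac12,&x\ge a,\\0,&0\le x<a,\\-a,&-a<x<0\text{ and }c(x+a)\le e,\\x,&\text{otherwise.}\end{cases}$$
Put $f=0$ on $[-\frac12,-a]$, $f=-e$ on $(-a,0]$, and $f(\frac12)=H+\eta$. The strategy never selects a point of $(0,\frac12)$, so we can already define
$$M(x)=\pi H+\mathrm E\,J_s(\sigma_s(x);x).$$
Then $M\le3H$, and
$$M(-\tfrac12)=0,\qquad M(0)=\pi(H+3\eta/4)-qe,\qquad M(\tfrac12)=\bar M.$$
We now check (6).

- If $y\le-a$, the reply is $\frac12$ in both states, so the right side is zero.
- If $-a<y\le0$, the reply is $\frac12$ in state 1 and $0$ in state 0. The right side is $-\beta qH+\beta^2qM(0)$, which equals $-e$ by the definition of $e$.
- If $y=\frac12$, the right side is $\varphi(h)=H+\eta$.
- If $0<y<\frac12$, we define $f(y)$ by (6). The rival is never outvoted and replies $\frac12$ in state 1. So $f(y)\le3qH\le\eta/4$.

**Step 3 (The strategy is optimal).** For any $x$ and any $y\in[0,\frac12)$,
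$$c(\tfrac12-x)-c(y-x)\le c(1)-c(\tfrac12)=H+\tfrac34\eta\le f(\tfrac12)-f(y).$$
So $\frac12$ is at least as good as every $y\in(0,\frac12)$ in both states, and at least as good as $y=0$ in state 1.

In state 1, every $y<0$ yields at most $-H$, while $J_1(\frac12;x)\ge H+\eta-c(1)=-H$. At $x=-\frac12$, both staying and moving to $\frac12$ yield $-H$. So the prescribed choices are optimal.

In state 0, $J_0(\frac12;x)=\eta-c(\frac12-x)$. The best payoff from a choice $y\le0$ is
$$\begin{cases}0,&x\le-a,\\ \max\{-e,\,-c(x+a)\},&-a<x<0,\\ -e-c(x),&x\ge0,\end{cases}$$
where the last line uses $c(x+a)\ge c(x)+c(a)>c(x)+e$.

If $x<0$, the prescribed choice attains this payoff. It beats $\frac12$, because $J_0(\frac12;x)<\frac34\eta-H<-e$. If $x\ge0$, then $\frac12$ is optimal exactly when
$$c(\tfrac12-x)-c(x)=(\tfrac14-x)(4H+\eta)\le\eta+e,$$
that is, when $x\ge a$. Otherwise $0$ is optimal. So (5) holds, and the strategy is an MPE.

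**Step 4 (Dynamics).** The first occurrence of state 1 leaves society unanimous, and the strategy never takes opinion out of $\{0,1\}$. This proves the first assertion. The second follows from it and parts 1 and 2 of Proposition 1. ∎
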